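# A Two-Level Domain Decomposition Method for Total Variation Minimization with a Universal Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a nonoverlapping two-level method for the discrete isotropic Rudin–Osher–Fatemi problem on a square image divided into equal square subdomains. With exact subproblem solves and an initial guess from Haar thresholding, the average of $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterates has energy at most $1+\varepsilon$ times the minimum. The implied constant is absolute. It does not depend on the image size, the size or number of the subdomains, the weight parameter, or the data, on which no bound is assumed.

## 1 Introduction

The denoising model of Rudin *et al.* [15] restores an observed image $f$ on a pixel grid $\Omega$ by solving

$$
\min_u\Big\{E(u):=\frac{\lambda}{2}\|u-f\|^2+\sum_\Omega|\nabla u|\Big\}. \tag{1}
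$$

We write $u^*$ for the minimizer and $E^*$ for the minimum.

Domain decomposition for (1) is delicate because the total variation is neither smooth nor separable. Primal subspace corrections such as [6] can miss the minimizer [10]. Lee and Nam [9] decomposed the dual problem and obtained convergent methods whose local problems are again of the form (1), as Fornasier [5] had required. In their experiments the iteration count grows with the number of subdomains.

Rates came later. Chang *et al.* [3] proved the rate $O(1/n)$ for overlapping dual methods. Park [14] proved linear decay down to a threshold that depends on the area of the domain and on the overlap. Lee and Park [11] obtained $O(1/n^2)$ for the dual energy without overlap, with a constant that grows with the total length of the interfaces. Coarse corrections were proposed in [7, 18], without a bound uniform in the decomposition.

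For elliptic problems, the goal of domain decomposition is to reach a given *relative* accuracy in a number of iterations independent of the mesh, the subdomains and the data. The closest results of this kind for (1) come from other areas.

- Cohen *et al.* [4] showed that Haar thresholding gives $E(u)\le CE^*$ with an absolute constant $C$. This factor is fixed.
- Jacobs *et al.* [8] reach additive error $\varepsilon$ in $O(\varepsilon^{-3/2})$ global elliptic solves. Their bound is independent of the grid, but it assumes bounded data and depends on $\lambda$ and $u^*$.
- Sherman [16] reaches the factor $1+\varepsilon$ for the related problem of undirected maximum flow. His iteration count is $\varepsilon^{-1}$ times logarithmic factors that grow with the problem size.

In this paper we remove all of these dependences. Each iteration of the proposed method solves, in parallel, a weighted problem of type (1) on each subdomain and a Huber total variation problem with one pixel per subdomain. For every $f$, every $\lambda>0$, every initial guess $u^{(0)}$ and every prescribed $n$, the average $\bar u^{(n)}$ of the first $n$ iterates satisfies

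$$
E(\bar u^{(n)})-E^*\le C\,\frac{\log 2n}{n}\,E(u^{(0)}) \tag{2}
$$

with an absolute constant $C$ (Theorem 3). With the initial guess of [4], the factor $1+\varepsilon$ is reached in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations (Corollary 1). In contrast, a method that communicates only between neighbors guarantees no finite factor until information has crossed about half of the image (Proposition 2).

The proof has two parts. First, every interface unknown has its own Robin parameter, which is doubled when it proves too small. The error is then governed by the logarithm of the ratio between the gradient of a near minimizer and an initial density. For a uniform density this logarithm can grow with the image size. Second, we prove a structure theorem for (1) that supplies a better density (Theorem 2). From any initial guess one can compute a density of total mass $O(E(u^{(0)}))$ that dominates the gradient of a $(1+\varepsilon)$-minimizer, up to a factor $\varepsilon^{-O(1)}$ and a remainder of mass $O(\varepsilon E^*)$.

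Several tools are borrowed. The iteration is a Douglas–Rachford splitting [13] with a forward step, and tearing along interfaces was used for total variation in [12]. Coordinatewise doubling is familiar in online learning [17]. Comparison with a smoothed minimizer is the idea of [8]. The separate treatment of squares and rings is suggested by [4], and Lemma 3 uses the counting behind well-separated pairs [1]. Lemma 4 is a Caccioppoli argument of the kind used in $\varepsilon$-regularity theory.

The results concern two-dimensional square images, equal square subdomains and exact subproblem solves. We do not claim that the rate in (2) is optimal. On a fixed problem, the bound of [11] eventually decays faster.

## 2 Preliminaries

Let $\Omega=\{1,\dots,N\}^2$, and let $V$ be the space of real functions on $\Omega$ with the Euclidean inner product. An *edge* $xx'$ is a pair of pixels of $\Omega$ with $x'=x+(1,0)$ or $x'=x+(0,1)$. The two components of $\nabla u(x)$ are the differences $u(x')-u(x)$, taken as zero if the edge is absent, and $|\nabla u(x)|$ is the Euclidean norm.

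For a function $g$ and a set $A$ we put $g(A)=\sum_{x\in A\cap\Omega}g(x)$, and we write $TV(u)=|\nabla u|(\Omega)$. The distance $d(x,y)$ is measured in the maximum norm, and $B(y,r)=\{x\in\Omega:d(x,y)\le r\}$. The letter $C$ and the symbol $\lesssim$ always refer to absolute constants.

Replacing $(u,f,E)$ by $(\lambda u,\lambda f,\lambda E)$ turns (1) into the same problem with weight $1$ and leaves (2) unchanged. **We therefore take $\lambda=1$** unless stated otherwise.

**Proposition 1 (Optimality Condition, see [2]).** *Let $v=f-u^*$. There is $\mathbf p:\Omega\to\mathbb R^2$ such that*

$$
|\mathbf p|\le1,\qquad \mathbf p\cdot\nabla u^*=|\nabla u^*|,\qquad \langle\mathbf p,\nabla\varphi\rangle=\langle v,\varphi\rangle\quad\text{for all }\varphi\in V. \tag{3}
$$

*In particular, $|v|\le4$.*

Let $R\subset\Omega$ be a rectangle with longer side $L$, and let $u_R$ be the mean of $u$ on $R$. The Poincaré and Sobolev inequalities in $BV$, applied to piecewise constant functions, give

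$$
\sum_R|u-u_R|\lesssim L\,|\nabla u|(R), \tag{4}
$$

and, if the sides of $R$ have ratio at most $3$,

$$
\Big(\sum_R|u-u_R|^2\Big)^{1/2}\lesssim|\nabla u|(R). \tag{5}
$$

By (5), $\|\varphi\|\lesssim TV(\varphi)$ whenever $\varphi$ vanishes on half of $\Omega$. On an edge $xx'$ we write $D\theta=\theta(x')-\theta(x)$, so that

$$
D(\theta h)=\theta(x)\,Dh+h(x')\,D\theta. \tag{6}
$$

**Lemma 1 (Hardy Inequality).** *Let $y\in\Omega$ and $d(x)=d(x,y)$. Let $W=\{x\in\Omega:r_0\le d(x)\le r_1\}$, where $r_0,r_1$ are powers of two with $4\le4r_0\le r_1\le N/4$. Suppose that $\omega>0$ satisfies $|\log(\omega(x)/\omega(\tilde x))|\le\frac12|\log(d(x)/d(\tilde x))|$ for $x,\tilde x\in W$. Then for each $u\in V$ there is $\kappa\in\mathbb R$ with*

$$
\sum_W\omega\,\frac{|u-\kappa|}{d}\lesssim\sum_W\omega\,|\nabla u|.
$$

*Proof.* Cover $W$ by the rings $R_k=\{x\in\Omega:2^k\le d(x)\le2^{k+2}\}$ with $r_0\le2^k\le r_1/4$. Each ring is the union of at most four rectangles, namely the parts of $B(y,2^{k+2})$ where $\pm(x_i-y_i)\ge2^k$, $i=1,2$.

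Since $2^{k+2}\le N/4$, for each $i$ one of the two rectangles has full width. It has area comparable to $4^k$ and contains at least a third of each rectangle belonging to the other index. If $|R\cap R'|\ge|R|/3$, then

$$
|R|\,|u_R-u_{R'}|\le3\sum_R|u-u_R|+3\sum_{R'}|u-u_{R'}|.
$$

Hence (4) gives constants $\kappa_k$ with $\sum_{R_k}|u-\kappa_k|\lesssim2^kt_k$, where $t_k=|\nabla u|(R_k)$.

Since $|R_k\cap R_{k+1}|\ge4^k$, we have $|\kappa_k-\kappa_{k+1}|\lesssim2^{-k}(t_k+t_{k+1})$. Let $\kappa$ be the constant of the outermost ring. Then

$$
2^{-k}\sum_{R_k}|u-\kappa|\lesssim\sum_{l\ge k}2^{k-l}t_l.
$$

Multiply by $\max_{R_k}\omega$, use $\max_{R_k}\omega\lesssim2^{(l-k)/2}\min_{R_l}\omega$, and sum over $k$. $\square$

We now decompose the problem. Let $N=mH$, and divide $\Omega$ into $m^2$ disjoint squares $\Omega_s$ of side $H$. The *halo* $\Gamma_s$ is the set of pixels outside $\Omega_s$ that are joined to it by an edge. For $w$ on $\Omega_s\cup\Gamma_s$, put

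$$
J_s(w)=\sum_{\Omega_s\cup\Gamma_s}|\nabla_sw|,
$$

where $\nabla_s$ keeps the differences along edges with at least one end in $\Omega_s$ and sets the others to zero. For two subdomains with a common side, the *face* $F=(s,t)$ is the set of the $H$ edges $xx'$ with $x\in\Omega_s$ and $x'\in\Omega_t$.

A *torn image* $U=(w,c,\delta)$ consists of a function $w_s$ on $\Omega_s\cup\Gamma_s$ and a number $c_s$ for each subdomain, and a number $\delta_F$ for each face. It represents the image $u=w_s+c_s$ on $\Omega_s$. We use the seminorm

$$
\|U\|^2=\sum_s\Big(\sum_{\Omega_s}w_s^2+H^2c_s^2\Big),\qquad\text{so that}\quad\|u\|^2\le2\|U\|^2.
$$

The *interface vector* $\pi(U)$ has the entries $\pi_{s,x}=w_s(x)$ for $x\in\Gamma_s$, and $\pi_F=\delta_F$. We give them the weights $\nu_{s,x}=1$ and $\nu_F=H$, and put $\langle\pi,\pi'\rangle_\nu=\sum_i\nu_i\pi_i\pi_i'$. Define

$$
J(U)=\sum_sJ_s(w_s)+H\sum_{F=(s,t)}|c_t-c_s-\delta_F|,\qquad
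I(\pi)=\sum_{F=(s,t)}\ \sum_{xx'\in F}|\pi_{t,x}-\pi_{s,x'}+\pi_F|.
$$

Both functionals are $\nu_i$-Lipschitz in the $i$th interface entry.

For $x\in\Gamma_s$, let $L_{s,x}$ be the row or column of $\Omega_s$ whose continuation contains $x$. For a density $g\ge0$ on $\Omega$, define the interface vector

$$
(Mg)_{s,x}=g(L_{s,x})+\frac{g(\Omega_s)}H,\qquad (Mg)_{F}=\frac{g(\Omega_s\cup\Omega_t)}H\quad\text{for }F=(s,t).
$$

Counting the occurrences of each pixel gives

$$
\sum_i\nu_i(Mg)_i\le12\,g(\Omega). \tag{7}
$$

The *lift* of $z\in V$ is the following torn image $Z$. Let $c_s$ be the mean of $z$ on $\Omega_s$, and let $w_s=z-c_s$ on $\Omega_s$. For $xx'\in F=(s,t)$, put $w_s(x')=z(x')-c_s$, $w_t(x)=z(x')-c_t$ and $\delta_F=c_t-c_s$. The lift is linear, and $\|Z\|=\|z\|$.

**Lemma 2.** *(i) If $U$ represents $u$, then $TV(u)\le J(U)+I(\pi(U))$.*

*(ii) The lift $Z$ of $z$ satisfies $J(Z)=TV(z)$, $I(\pi(Z))=0$, and $|\pi(Z)|\le M|\nabla z|$ entrywise.*

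*Proof.* For $xx'\in F=(s,t)$,

$$
u(x')-u(x)=[w_s(x')-w_s(x)]+[w_t(x')-w_t(x)]+[w_t(x)-w_s(x')+\delta_F]+[c_t-c_s-\delta_F].
$$

The first bracket is a component of $\nabla_sw_s(x)$, and the second is the only component of $\nabla_tw_t(x)$. The triangle inequality gives (i). For a lift the last three brackets vanish, which gives the two identities in (ii).

Next, $\pi_{s,x}(Z)=z(\tilde x)-c_s$, where $\tilde x$ lies in $L_{s,x}$ or is the pixel following it. Join $\tilde x$ to a pixel of $\Omega_s$ by going along $L_{s,x}$ and then perpendicularly. Averaging over that pixel gives $|\pi_{s,x}(Z)|\le(M|\nabla z|)_{s,x}$.

Finally, $c_t-c_s$ is the average of $H^2$ differences of $z$ along segments of length $H$ in $\Omega_s\cup\Omega_t$. Each edge lies on at most $H$ of these segments, so $|\delta_F|\le(M|\nabla z|)_F$. $\square$

## 3 Proposed Algorithm

The algorithm takes an initial guess $u^{(0)}$ and a density $\mu>0$ on $\Omega$, which is chosen in Section 4. It maintains two interface vectors, the Robin data $\xi$ and the Robin parameters $a$.

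---

**Algorithm: Two-Level Splitting with Doubling**

Initialize $U^{(0)}$ as the lift of $u^{(0)}$, $\ \xi:=0$, $\ a:=M\mu$.

For $n=0,1,\dots$

1. *Local problems.* For each $s$, put $f_s=w_s^{(n)}+\frac12(f-u^{(n)})$ on $\Omega_s$ and compute
$$
w_s^{(n+1)}=\arg\min_w\Big\{\sum_{\Omega_s}(w-f_s)^2+\sum_{x\in\Gamma_s}\frac{(w(x)-\xi_{s,x})^2}{2a_{s,x}}+J_s(w)\Big\}.
$$

2. *Coarse problem.* Put $\hat f_s=c_s^{(n)}+\frac12(f-u^{(n)})_{\Omega_s}$ and compute
$$
(c,\delta)^{(n+1)}=\arg\min_{c,\delta}\Big\{H\sum_s(c_s-\hat f_s)^2+\sum_{F=(s,t)}\Big(|c_t-c_s-\delta_F|+\frac{(\delta_F-\xi_F)^2}{2a_F}\Big)\Big\}.
$$

3. *Interface step.* Put $\pi=\pi(U^{(n+1)})$ and compute
$$
\eta=\arg\min_\eta\Big\{I(\eta)+\sum_i\nu_i\frac{(\eta_i-2\pi_i+\xi_i)^2}{2a_i}\Big\},\qquad \xi^+=\xi+\eta-\pi.
$$

4. *Doubling.* For each $i$: if $|\xi_i^+|<4a_i$, set $\xi_i:=\xi_i^+$. Otherwise set $\xi_i:=0$ and $a_i:=2a_i$.

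5. Put $u^{(n+1)}=w_s^{(n+1)}+c_s^{(n+1)}$ on each $\Omega_s$.

end

The output after $n$ iterations is $\bar u^{(n)}=\frac1n\sum_{k=1}^nu^{(k)}$.

---

Steps 1 and 2 can run concurrently. Step 1 is a problem of type (1) with a pixel-dependent weight. Eliminating $\delta_F$ in Step 2 leaves a Huber function of $c_t-c_s-\xi_F$, so the coarse problem has one unknown and $O(1)$ data per subdomain. Step 3 splits over the faces, and on each face it reduces to a convex problem in the single unknown $\eta_F$.

**Theorem 1.** *Let $z\in V$, $\Lambda\ge1$ and $g\ge0$ satisfy $|\nabla z|\le\Lambda\mu+g$ on $\Omega$. Then for all $n\ge1$,*

$$
E(\bar u^{(n)})\le E(z)+\frac{\|z-u^{(0)}\|^2+6\mu(\Omega)+(192+72\log_2\Lambda)\,TV(z)}{n}+72\,g(\Omega).
$$

*Proof.* Let $Z$ be the lift of $z$, let $\zeta=\pi(Z)$, and let $G(u)=\frac12\|u-f\|^2$.

*One iteration.* Consider an iteration leading from $U$ to $U^+$, with images $u$ and $u^+$. Define entrywise

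$$
q'=\frac{\xi-\pi}a,\qquad q=\frac{2\pi-\xi-\eta}a.
$$

The optimality conditions of Steps 1–3 and the Lipschitz bounds on $J$ and $I$ give $|q_i'|\le1$ and $|q_i|\le1$. Moreover,

$$
\xi-\xi^+=\pi-\eta=a(q+q'),\qquad \xi^+=\pi-aq. \tag{8}
$$

By Steps 1 and 2, $U^+$ minimizes

$$
\tilde U\mapsto J(\tilde U)+\langle u-f,\tilde u\rangle+\|\tilde U-U\|^2-\langle q',\pi(\tilde U)\rangle_\nu .
$$

Hence the value of this functional at $Z$ exceeds its minimum by at least $\|Z-U^+\|^2$. We also have

$$
G(u^+)\le G(u)+\langle u-f,u^+-u\rangle+\|U^+-U\|^2,\qquad G(z)\ge G(u)+\langle u-f,z-u\rangle.
$$

Together with $J(Z)=TV(z)$, these give

$$
G(u^+)+J(U^+)-E(z)\le\langle q',\pi-\zeta\rangle_\nu+\|Z-U\|^2-\|Z-U^+\|^2.
$$

The functional $I$ is a seminorm, and $q\in\partial I(\eta)$ with respect to $\langle\cdot,\cdot\rangle_\nu$. Fix any $\hat q\in\partial I(0)$, so that $|\hat q_i|\le1$. Since $\langle q,\zeta\rangle_\nu\le I(\zeta)=0$,

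$$
\langle\hat q,\eta\rangle_\nu\le I(\eta)=\langle q,\eta\rangle_\nu\le\langle q,\eta-\zeta\rangle_\nu.
$$

Adding the last two displays, we obtain

$$
G(u^+)+J(U^+)+\langle\hat q,\pi\rangle_\nu-E(z)\le\|Z-U\|^2-\|Z-U^+\|^2+\sum_i\nu_i\Delta_i. \tag{9}
$$

Here, omitting the index $i$ and using (8),

$$
\begin{aligned}
\Delta&=q'(\pi-\zeta)+q(\eta-\zeta)+\hat q(\pi-\eta)=\frac{(\xi-\xi^+)(\xi^+-\zeta+a\hat q)}a\\
&\le\frac{\xi^2-(\xi^+)^2}{2a}+(\xi^+-\xi)\Big(\frac\zeta a-\hat q\Big).
\end{aligned}
$$

*One interface entry.* Fix $i$, and split the first $n$ iterations into epochs on which its parameter is constant. Write $a^{[j]}=2^ja^{[0]}$ for the parameter in epoch $j$, where $a^{[0]}=(M\mu)_i$. Each epoch starts from $\xi=0$. If its last value of $\xi^+$ is $ta^{[j]}$, then by telescoping the sum of $\Delta$ over the epoch is at most

$$
|t|\,|\zeta|+a^{[j]}\big(|t|-t^2/2\big).
$$

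Suppose that $L\le n$ epochs end with a doubling. By (8), $|\xi^+-\xi|\le2a$, so each of them has $4\le|t|\le6$ and contributes at most $6|\zeta|-4a^{[j]}$. The remaining epoch, possibly empty, contributes at most $4|\zeta|+a^{[L]}/2$. Since $a^{[L]}=a^{[0]}+\sum_{j<L}a^{[j]}$, the total is at most

$$
\tfrac12a^{[0]}+4|\zeta|+\sum_{j<L}\big(6|\zeta|-3a^{[j]}\big).
$$

By Lemma 2, $|\zeta|\le\Lambda a^{[0]}+(Mg)_i$. Thus each term with $2^j\ge2\Lambda$ is at most $6(Mg)_i$, and there are at most $2+\log_2\Lambda$ other terms. The sum of $\Delta_i$ over all $n$ iterations is therefore at most

$$
\tfrac12(M\mu)_i+(16+6\log_2\Lambda)(M|\nabla z|)_i+6n(Mg)_i. \tag{10}
$$

*Averaging.* Let $\bar U$ be the average of $U^{(1)},\dots,U^{(n)}$, and choose $\hat q$ with $\langle\hat q,\pi(\bar U)\rangle_\nu=I(\pi(\bar U))$. By convexity and Lemma 2(i), the average of the left side of (9) is at least $E(\bar u^{(n)})-E(z)$. The result follows from (10), (7) and $\|Z-U^{(0)}\|=\|z-u^{(0)}\|$. $\square$

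## 4 Choice of the Initial Density

We may assume $E(u^{(0)})>0$, since otherwise $u^{(0)}=u^*$. Define the energy density

$$
e=|\nabla u^{(0)}|+\tfrac12(u^{(0)}-f)^2,\qquad e(\Omega)=E(u^{(0)}).
$$

Let $N'$ be the least power of two with $N'\ge N$. The *dyadic squares* are the *root* $\{1,\dots,N'\}^2$ and the squares obtained from it by repeated quartering, down to single pixels. For odd $k$, $kQ$ denotes the concentric square with $k$ times the side of $Q$. The construction has one integer parameter $K$, which will be of order $\log n$.

---

**Algorithm: Initial Density**

1. Call a dyadic square $Q$ *heavy* if $e(Q)\ge K^{-2}$. Choose one pixel of $\Omega$ in each minimal heavy square, and let $X$ be the set of these pixels.
2. Call a dyadic square *occupied* if it meets $X$.
3. Call an occupied square $Q$ *marked* if it is a single pixel, or is the root, or if $7Q\setminus3Q$ meets $X$.
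4. Call an occupied square *active* if it contains, or is contained in, a marked square whose side differs from its own by a factor of at most $2^{3K+2}$.
5. Put
$$
\mu(x)=\frac{e(\Omega)}{N^2}+e(B(x,4))+2^{-7K}\sum_{Q\text{ active}}\frac{\mathbf 1_{3Q}(x)}{|Q|}. \tag{11}
$$

---

This is done once, before the iteration. If $H$ is a power of two, it needs only a bounded number of exchanges with nearby subdomains and with the coarse level. Indeed, squares of side at least $H$ can be treated on the coarse level from $e(\Omega_s)$ and the side of the largest marked square inside each $\Omega_s$.

Every heavy square meets $X$. Since minimal heavy squares are disjoint,

$$
\#X\le K^2E(u^{(0)}). \tag{12}
$$

From now on $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant.

**Lemma 3.** *(i) $\mu(\Omega)\lesssim E(u^{(0)})$.*

*(ii) Let $Q$ be an occupied square of side $r$ that is not active, and let $y\in X\cap Q$. Then $2^{3K+2}<r\le2^{-3K}N$, and no $y'\in X$ satisfies $2^{-3K}r\le d(y,y')\le2^{3K}r$.*

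*Proof.* (i) We first show that there are $O(\#X)$ marked squares. Put $X_0=X$, and let $X_k$ be a maximal subset of $X_{k-1}$ with mutual distances at least $2^k$. Every point of $X$ is at distance less than $2^{k+1}$ from $X_k$.

There are at most $2\#X$ occupied squares of side $1$ or $2$. Let $Q$ be marked, different from the root, and of side $2^k$ with $k\ge2$. Then there are $y\in X\cap Q$ and $y'\in X$ with $2^k<d(y,y')<4\cdot2^k$. Their nearest points in $X_{k-2}$ are distinct and at distance less than $2^{k+3}$. One of these therefore lies in $X_{k-2}\setminus X_{k+3}$, and we charge $Q$ to it.

A point is charged for at most five values of $k$. For each $k$ it is charged by $O(1)$ squares, because they lie within distance $5\cdot2^k$ of it. This proves the count.

Each marked square gives rise to $O(2^{6K})$ active squares. By (12), the last term of (11) has total mass $O(2^{-K}K^2E(u^{(0)}))$. The first two terms have total mass at most $82E(u^{(0)})$.

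(ii) The bounds on $r$ hold because the pixel $y$ and the root are marked. Suppose that $y'$ exists, and put $d=d(y,y')>4$. Let $P$ be the smallest dyadic square containing $y$ with $y'\in3P$, and let $P'$ be its quarter containing $y$. Then $y'\in7P'\setminus3P'$, so $P'$ is marked, and its side lies between $d/4$ and $d$. Since $P'$ and $Q$ are nested, $Q$ is active, a contradiction. $\square$

The next lemma shows that $u^*$ has little variation deep inside a ball or annulus that avoids $X$. We write $T(A)=|\nabla u^*|(A)$.

**Lemma 4.** *There is an absolute constant $\alpha\in(0,\frac12]$ with the following property. Let $y\in\Omega$, and let $r\ge4$ be a power of two with $2^{3K}r\le N$. Consider either*

*(a) the balls $A_j=B(y,2^jr)$, or*

*(b) the annuli $A_j=\{x\in\Omega:2^{-j}r\le d(x,y)\le2^jr\}$, where $r\ge2^{3K}$.*

*If $A_{3K}\cap X=\emptyset$, then*

$$
T(A_{K+1})\lesssim1,\qquad T(A_3)\lesssim2^{-\alpha K}\,T(A_{K+1}).
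$$

*Proof.* Write $d=d(\cdot,y)$. Put $\tau=(\log_2(d/r))_+$ in case (a) and $\tau=|\log_2(d/r)|$ in case (b), so that $A_j=\{\tau\le j\}$.

*Step 1: the residual is small.* The set $A_{2K+2}$ is covered by $O(K)$ dyadic squares whose pixels in $\Omega$ lie in $A_{2K+3}$. In case (a), take squares of side $2^{2K+2}r$. In case (b), take for each pixel $x$ the square containing it with side in $(d(x)/4,d(x)/2]$. These squares avoid $X$, so none is heavy. Hence $e(A_{2K+2})\lesssim1/K$ and $|f-u^{(0)}|\le1$ on $A_{2K+2}$. With $v=f-u^*$ and $h=u^*-u^{(0)}$, it follows that $|h|\le5$ there.

Let $\theta=\min\{1,(2K+1-\tau)_+/K\}$, which equals $1$ on $A_{K+1}$. The edges with $D\theta\ne0$ lie in $O(K)$ dyadic shells inside $A_{2K+2}$, and on them $|D\theta|\lesssim1/(Kd)$. Thus $\sum|D\theta|^2\lesssim1/K$.

Test (3) with $\varphi=\theta^2h$. We have

$$
\mathbf p\cdot\nabla h\ge|\nabla u^*|-|\nabla u^{(0)}|,\qquad vh\le\tfrac12(f-u^{(0)})^2-\tfrac12v^2,
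$$

and $|D(\theta^2)|\le2\theta(x')|D\theta|+|D\theta|^2$. By (6) and Young's inequality,

$$
\sum\theta^2\big(|\nabla u^*|+\tfrac12v^2\big)\le\sum\theta^2e+\sum_{xx'}|D(\theta^2)|\,|h(x')|
\le\sum\theta^2e+\frac18\sum\theta^2h^2+21\sum_{xx'}|D\theta|^2.
$$

Since $h^2\le2v^2+4e$, we conclude that

$$
T(A_{K+1})+\sum_{A_{K+1}}v^2\lesssim\frac1K. \tag{13}
$$

*Step 2: decay.* For $\alpha\in(0,\frac12]$, put $\omega=2^{-\alpha\tau}$, and now let $\theta=(\omega-2^{-\alpha K})_+$. This function vanishes outside $A_K$. The edges with $D\theta\ne0$ lie in the annulus $W$, where $W=A_{K+1}\cap\{d\ge r\}$ in case (a) and $W=A_{K+1}$ in case (b). On these edges $|D\theta|\lesssim\alpha\,\omega(x')/d(x')$. By Lemma 1 there is $\kappa$ such that

$$
S':=\sum_{xx'}|D\theta|\,|u^*(x')-\kappa|\le C_1\alpha\sum_{A_{K+1}}\omega|\nabla u^*|,
$$

where $C_1$ is absolute.

Put $S=\sum\theta|\nabla u^*|$ and $\varphi=\theta(u^*-\kappa)$. By (6), $TV(\varphi)\le S+S'$, and $\varphi$ vanishes on half of $\Omega$. Hence (3), (13) and the Sobolev inequality give

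$$
S-S'\le\langle\mathbf p,\nabla\varphi\rangle=\langle v,\varphi\rangle\le CK^{-1/2}(S+S').
$$

For $K_0$ large, this yields $S\le3S'$. Choose $\alpha$ with $3C_1\alpha\le\frac12$. Since $\omega\le\theta+2^{-\alpha K}$,

$$
\sum_{A_{K+1}}\omega|\nabla u^*|\le\frac12\sum_{A_{K+1}}\omega|\nabla u^*|+2^{-\alpha K}T(A_{K+1}).
$$

As $\omega\ge\frac13$ on $A_3$, the result follows. $\square$

We next smooth $u^*$ on a slowly varying scale. The total variation must be preserved up to a factor close to one, so we use only translations, directed away from the boundary.

**Lemma 5.** *Let $0<\gamma\le\frac1{16}$. Let $\ell:\Omega\to[1,N]$ be $1$-Lipschitz with respect to $d$, and put $\rho=\max\{1,\gamma\ell\}$. There is $z\in V$ such that*

$$
TV(z)\le(1+C\gamma)\,TV(u^*), \tag{14}
$$

$$
|\nabla z(x)|\lesssim\rho(x)^{-2}\,T\big(B(x,3\rho(x))\big)\quad\text{for all }x\in\Omega, \tag{15}
$$

$$
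\|z-u^*\|^2\lesssim TV(u^*)\max_{\rho(x)>1}T\big(B(x,4\rho(x))\big), \tag{16}
$$

*where an empty maximum is zero.*

*Proof.* Let $\chi_+(i)=\min\{1,(2-3i/N)_+\}$ and $\chi_-=1-\chi_+$. For $j=(k,\sigma)$ with an integer $k\ge0$ and $\sigma\in\{+,-\}^2$, put

$$
\phi_j(x)=\big(1-|\log_2\rho(x)-k|\big)_+\,\chi_{\sigma_1}(x_1)\chi_{\sigma_2}(x_2),
$$

and discard those $\phi_j$ that vanish identically. These functions form a partition of unity, and $2^{k-1}<\rho<2^{k+1}$ on $\operatorname{supp}\phi_j$. If $k\ge1$, then $2^k<2\gamma N$, and therefore $\phi_j$ is $C\gamma2^{-k}$-Lipschitz.

Let $O_j$ be the set of pixels within distance $2^{k+1}$ of $\operatorname{supp}\phi_j$. On $O_j$ we have $2^{k-2}<\rho<2^{k+2}$, so each pixel lies in $O(1)$ of these sets.

For $x\in\Omega$ within distance $1$ of $\operatorname{supp}\phi_j$, let $u_j(x)$ be the average of $u^*(x+t)$ over the $4^k$ shifts $t=(\sigma_1t_1,\sigma_2t_2)$ with $0\le t_1,t_2<2^k$. All these points lie in $\Omega$, because either $k=0$ or $2^k<N/8$. For $k=0$ we have $u_j=u^*$. Define $z=\sum_j\phi_ju_j$. Since $\sum_jD\phi_j=0$, on each edge $xx'$ and for any number $\kappa$,

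$$
Dz=\sum_j\phi_j(x)\,Du_j+\sum_j(u_j(x')-\kappa)\,D\phi_j. \tag{17}
$$

To prove (14), take $\kappa=u^*(x')$. The first sum in (17) contributes to $TV(z)$ at most

$$
\sum_j4^{-k}\sum_t\ \sum_{x\in\operatorname{supp}\phi_j}\phi_j(x)|\nabla u^*(x+t)|\le TV(u^*)+C\gamma\sum_jT(O_j),
$$

because $\phi_j(x)\le\phi_j(x+t)+C\gamma$. In the second sum only $k\ge1$ occurs. Joining $x'$ to $x'+t$ by a path of at most $2^{k+1}$ edges, we see that the index $j$ contributes at most $C\gamma2^{-k}\cdot2^kT(O_j)$. Since $\sum_jT(O_j)\lesssim TV(u^*)$, (14) follows.

To prove (15), let $\kappa$ be the mean of $u^*$ on $B=B(x,3\rho(x))$. Only $O(1)$ indices occur in (17). For each of them $2^k$ is comparable to $\rho(x)$, and all values of $u^*$ involved are taken in $B$. Now $|Du_j|\le4^{-k}T(B)$ and $|D\phi_j|\lesssim2^{-k}$, while $|u_j(x')-\kappa|\lesssim2^{-k}T(B)$ by (4). This gives (15).

Finally, $|z-u^*|^2\le\sum_j\phi_j|u_j-u^*|^2$. Let $k\ge1$, and let $P$ be a dyadic square of side $2^k$ containing a pixel $x\in\operatorname{supp}\phi_j$. Then $\rho(x)>1$ and $3P\cap\Omega\subset B(x,4\rho(x))\cap O_j$. By (5) on $3P\cap\Omega$,

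$$
\sum_{P\cap\operatorname{supp}\phi_j}|u_j-u^*|^2\lesssim T(3P)^2.
$$

Summing over $P$ and $j$ gives (16). $\square$

With these lemmas we can prove the structure theorem. Put $\beta=\alpha/2$.

**Theorem 2.** *Let $f,u^{(0)}\in V$ with $E(u^{(0)})>0$, and let $K\ge K_0$. The density (11) satisfies $\mu(\Omega)\le CE(u^{(0)})$, and there are $z\in V$ and $g\ge0$ such that*

$$
E(z)\le(1+C2^{-\beta K})E^*,\qquad|\nabla z|\le C2^{15K}\mu+g,\qquad g(\Omega)\le C2^{-\beta K}E^*.
$$

*Proof.* The bound on $\mu(\Omega)$ is Lemma 3(i).

Suppose first that $X=\emptyset$. Then $\|v\|^2\le2E(u^{(0)})<2K^{-2}$. By (3) and (5),

$$
TV(u^*)=\langle v,u^*-u^*_\Omega\rangle\le CK^{-1}TV(u^*).
$$

Thus $u^*$ is constant, and we take $z=u^*$ and $g=0$.

Now let $X\ne\emptyset$. Take $z$ from Lemma 5 with $\gamma=2^{-4K}$ and $\ell(x)=\max\{1,d(x,X)\}$.

*The energy of $z$.* Let $\rho(x)>1$, and let $r$ be the power of two in $[4\rho(x),8\rho(x))$. Then $2^{3K}r<d(x,X)\le N$, so Lemma 4(a) applies with center $x$. It gives

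$$
T\big(B(x,4\rho(x))\big)\lesssim2^{-\alpha K}\qquad\text{whenever }\rho(x)>1. \tag{18}
$$

By (16), $\|z-u^*\|^2\lesssim2^{-\alpha K}E^*$. Using (14) and $\|v\|^2\le2E^*$, we get

$$
E(z)-E^*\le C\gamma E^*+\|v\|\,\|z-u^*\|+\tfrac12\|z-u^*\|^2\lesssim2^{-\beta K}E^*.
$$

For each $x\in\Omega$, choose a nearest point $y(x)\in X$. Let $Q(x)$ be the dyadic square containing $y(x)$ with side in $[\ell(x),2\ell(x))$. Then $x\in3Q(x)$. Put $g(x)=0$ if $Q(x)$ is active, and $g(x)=|\nabla z(x)|$ otherwise.

*Active squares.* If $Q(x)$ is active, then $(\gamma\ell(x))^{-2}\le4\cdot2^{15K}\mu(x)$ by (11). If $\rho(x)>1$, then (15) and (18) give $|\nabla z(x)|\lesssim(\gamma\ell(x))^{-2}$.

If $\rho(x)=1$, then $1\le(\gamma\ell(x))^{-2}$. In this case we write $u^*=u^{(0)}+(f-u^{(0)})-v$ and use $|f-u^{(0)}|\le1+e$ and $|v|\le4$. By (15),

$$
|\nabla z(x)|\lesssim T(B(x,3))\lesssim1+e(B(x,4)).
$$

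In both cases $|\nabla z(x)|\lesssim2^{15K}\mu(x)$.

*Inactive squares.* Let $Q$ be occupied but not active, with side $r$, and fix $y_Q\in X\cap Q$. By Lemma 3(ii), Lemma 4(b) applies to the annuli $A_j^Q$ with center $y_Q$ and middle radius $r$.

If $Q(x)=Q$, then $r/2<d(x,y(x))\le r$. Also $d(y(x),y_Q)<r$, which forces $d(y(x),y_Q)<2^{-3K}r$. Since $\rho(x)\le2^{-3K}r$, we obtain $B(x,3\rho(x))\subset A_3^Q$. The values $\rho(x)$ at these pixels agree up to a factor $2$. Summing (15) therefore gives

$$
\sum_{x:\,Q(x)=Q}|\nabla z(x)|\lesssim T(A_3^Q)\lesssim2^{-\alpha K}T(A_{K+1}^Q). \tag{19}
$$

It remains to bound the overlap of the annuli $A_{K+1}^Q$. If $x\in A_{K+1}^Q$, then Lemma 3(ii) gives

$$
2^{-K-2}r\le d(x,X)\le2^{K+1}r.
$$

So for fixed $x$ there are $O(K)$ possible sides $r$. If two such squares $Q,Q'$ have the same side, then $d(y_Q,y_{Q'})\le2^{K+2}r$. By Lemma 3(ii) again, $d(y_Q,y_{Q'})<2^{-3K}r$, so $Q'\subset3Q$. Thus each pixel lies in $O(K)$ annuli, and (19) gives

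$$
g(\Omega)\lesssim K2^{-\alpha K}TV(u^*)\lesssim2^{-\beta K}E^*.\qquad\square
$$

## 5 Convergence Results

In this section $\lambda>0$ is arbitrary. The algorithms are applied to $\lambda f$ and $\lambda u^{(0)}$, and the output is divided by $\lambda$. If $E(u^{(0)})=0$, the output is $u^{(0)}$.

**Theorem 3.** *There are absolute constants $C,K_0,\beta>0$ with the following property. Let an $N\times N$ grid be divided into squares of any side $H$ dividing $N$. Let $\lambda>0$, $f,u^{(0)}\in V$ and $K\ge K_0$. Then the algorithm of Section 3, with the density (11) and exact subproblem solves, satisfies*

$$
E(\bar u^{(n)})-E^*\le C\Big(\frac{E(u^{(0)})}n+\Big(\frac Kn+2^{-\beta K}\Big)E^*\Big)\qquad\text{for all }n\ge1.
$$

*In particular, (2) holds for $K=\max\{K_0,\lceil\beta^{-1}\log_2n\rceil\}$.*

*Proof.* Apply Theorem 1 with $z$ and $g$ from Theorem 2 and $\Lambda=C2^{15K}$. In the normalization $\lambda=1$, we have $TV(z)\le E(z)\lesssim E^*\le E(u^{(0)})$ and $\|z-u^{(0)}\|^2\le4E(z)+4E(u^{(0)})$. $\square$

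Since $\frac\lambda2\|u-u^*\|^2\le E(u)-E^*$, the theorem also controls the image itself. For example, if $0\le f\le1$ and $u^{(0)}=\frac12$, the mean square error per pixel is at most $C\log(2n)/n$ for all $\lambda$, $N$ and $H$.

To remove the initial guess from the bound, we use the following theorem of Cohen *et al.* [4]. For $\Phi\in L^2((0,1)^2)$, let $\mathcal H\Phi$ be the mean of $\Phi$ plus those terms of its orthonormal Haar expansion whose coefficients exceed $1$ in modulus. Then

$$
\|\Phi-\mathcal H\Phi\|_{L^2}^2+|\mathcal H\Phi|_{BV}\le C\inf_\Psi\big\{\|\Phi-\Psi\|_{L^2}^2+|\Psi|_{BV}\big\}. \tag{20}
$$

The *Haar initial guess* is defined as follows. Extend $f$ to the root by even reflection. In its orthonormal discrete Haar expansion, keep the mean and the coefficients exceeding $1/\lambda$ in modulus. Then restrict the result to $\Omega$. If $H$ is a power of two, this requires only local transforms and one transform of the subdomain means.

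**Corollary 1.** *There is an absolute constant $C$ such that, in the setting of Theorem 3, the following holds for every $\varepsilon\in(0,\frac12]$. With the Haar initial guess, $n=\lceil C\varepsilon^{-1}\log\varepsilon^{-1}\rceil$ and $K=\max\{K_0,\lceil\beta^{-1}\log_2n\rceil\}$,*

$$
E(\bar u^{(n)})\le(1+\varepsilon)\,E^*.
$$

*Proof.* Take $\lambda=1$. Identify a grid function $h$ on the root with the piecewise constant function $N'h$ on the unit square. Its $L^2$ norm is $\|h\|$, and its $BV$ seminorm lies between $TV(h)$ and $\sqrt2\,TV(h)$.

Reflection increases the squared norm and the total variation by at most an absolute factor, and restriction to $\Omega$ increases neither. Using the reflection of $u^*$ as $\Psi$ in (20), we get $E(u^{(0)})\lesssim E^*$. Now apply (2). $\square$

Some global communication is necessary for such a result. Call a deterministic method *$k$-local* if its output on each subdomain depends on $f$ only through the subdomains at most $k$ positions away in each direction. For example, $n$ iterations of the relaxed block Jacobi method of [9], or of its accelerated version [11], are $O(n)$-local.

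**Proposition 2.** *For an $m\times m$ decomposition and $k\le m/2-1$, there is no $k$-local method and finite factor $\Theta$ such that the output $u$ satisfies $E(u)\le\Theta E^*$ for all $f$ and $\lambda$.*

*Proof.* For $f\equiv0$ and $f\equiv1$ we have $E^*=0$, so such a method must return $f$. Now let $f(x)=0$ for $x_1\le\lfloor m/2\rfloor H$, and $f(x)=1$ otherwise. By locality the output is $0$ where $x_1=1$ and $1$ where $x_1=N$, so its energy is at least $N$. The constant $\frac12$ shows that $E^*\le\lambda N^2/8$. Hence $\Theta\ge8/(\lambda N)$ for every $\lambda>0$, which is impossible. $\square$
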